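# Monotonicity in Sequential Batch Sampling with Many Batch Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bayes tests of $H_1:\theta<\theta_0$ vs $H_2:\theta\ge\theta_0$ when the data are bought in batches of adaptively chosen sizes. Greenshtein proved, under total positivity, that Bayes procedures are monotone when the available sizes are 1 and 2. We find all sets of sizes for which this theorem holds: they are the sets $\{a\}$ and $\{a,ka\}$.

We then allow every size $t$ up to $M\le\infty$, at cost $p+ct$. For two simple hypotheses on the drift of a Wiener process, or on which of two Bernoulli populations is the better one, every Bayes procedure is monotone. No symmetry of the losses is needed. For normal observations and integer sizes, monotonicity can fail for every $M\ge3$. This answers a question left open by Greenshtein.

## Introduction

Let $X_1,X_2,\ldots$ be i.i.d. from a one-parameter exponential family. After an initial sample, a statistician repeatedly chooses between accepting $H_1$, accepting $H_2$, and buying a batch whose size belongs to a given set $B$. A procedure is monotone if it samples on an interval of values of the sufficient statistic, and its batch size first rises and then falls across that interval.

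For $B=\{1\}$, monotonicity of Bayes procedures is due to Sobel [11] and to Brown, Cohen and Strawderman [1]. Greenshtein [6] proved it for $B=\{1,2\}$. For $B=\{1,\ldots,M\}$ and cost $p+ct$, he showed that a larger size beats a given smaller one on an interval. He noted that this does not exclude the order $3,1,2$, and he obtained monotonicity only in symmetric problems.

For two simple hypotheses, the same shape is the subject of the "onion-skins" conjecture on the tests studied in [4] and [10]. Rieder and Wentges [9] disproved that conjecture in its general form. Dyrssen and Ekström [5] characterized the Bayes risk for a Wiener process by a fixed point equation. Novikov [8] describes the continuation intervals and computes batch sizes numerically. We know of no earlier monotonicity theorem for arbitrarily many sizes and asymmetric losses.

Theorem 1 below contains the main theorem of [6] and determines exactly the sets $B$ to which it extends. Theorem 2 proves monotonicity for arbitrarily many sizes in two standard models. Its key step is a first passage argument that compares one size with all larger sizes at once. Theorem 3 shows that the order which [6] could not exclude does occur. In view of [9], the point of Theorem 3 is that the failure occurs under all the assumptions of [6], including strict total positivity.

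## Section 1: Preliminaries

Let $\theta$ be the natural parameter, $\pi$ the prior, $S_m=X_1+\cdots+X_m$, and $N\le\infty$ the number of available observations. The first decision follows a nonempty initial sample. A batch of size $k\in B$ costs $c_k>0$, and $c_k$ is strictly increasing in $k$.

The decision $d_i$ accepts $H_i$. Its loss $L(\theta,d_i)$ is nonnegative and has finite prior and posterior expectations. We assume that
$$\ell(\theta)=L(\theta,d_1)-L(\theta,d_2)$$
is nondecreasing. We also assume that $\ell$ takes each sign with positive prior probability, since otherwise no batch is worth buying.

Put $\rho_i^m(s)=E[L(\theta,d_i)\mid S_m=s]$, and let $Kf(s)=E[f(S_{m+1})\mid S_m=s]$ be the predictive kernel. Its dependence on $m$ is suppressed, and $K^j$ denotes $j$ successive steps. We use three standard facts [1], [11]: $K$ preserves monotonicity, $K\rho_i^{m+1}=\rho_i^m$, and $\rho_1^m-\rho_2^m$ is strictly increasing.

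The minimal additional risk satisfies
$$V_m=\min\Big\{\rho_1^m,\ \rho_2^m,\ \inf_{k\in B,\ k\le N-m}Q_k^m\Big\},\qquad Q_k^m=c_k+K^kV_{m+k}. \tag{1}$$
An action attaining the minimum is called *optimal*. A procedure is Bayes if and only if it almost surely uses optimal actions. The untruncated risk is the limit of the truncated risks. For these dynamic programming facts see [3], [10], and [5] for the Wiener process.

### Total-Positivity

A kernel is $TP_3$ if all minors of order at most 3 of its density, with increasing arguments, are nonnegative. It is $STP_3$ if they are all positive.

Up to positive factors depending on $s$ alone or on $s'$ alone, the density of $K$ is $f_\theta(s'-s)$, where $f_\theta$ is the density of one observation. Hence $K$ is $STP_3$ for normal observations. It is $TP_3$ for binomial, Poisson, geometric and exponential observations [7].

**Definition 1.1:** A function $f$ on a subset of the line is a *valley* if, for $x_1<x_2<x_3$,
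$$f(x_1)<0,\ f(x_3)<0\ \Longrightarrow\ f(x_2)\le0 .$$
It is a *strict valley* if
$$f(x_1)\le0,\ f(x_3)\le0\ \Longrightarrow\ f(x_2)<0 .$$

Monotone functions, nonpositive functions and finite maxima of valleys are valleys. We need the following cases of the variation diminishing theorem.

**Proposition 1.1** ([2]; [7], Chapter 5): A $TP_3$ Markov kernel maps integrable valleys to valleys. If the kernel is $STP_3$, the image of a valley that is not almost everywhere zero is a strict valley, and the image of a monotone function that is not almost everywhere constant is strictly monotone.

## Section 2: Main Theorem

**Definition 2.1:** A family of nonempty sets of actions $\mathcal A(s)$ is *monotone* if the following hold.

(a) For $s<s'$, $d_1\in\mathcal A(s')$ implies $\mathcal A(s)=\{d_1\}$, and $d_2\in\mathcal A(s)$ implies $\mathcal A(s')=\{d_2\}$.

(b) If $s_1<s_2<s_3$ and $t_i\in\mathcal A(s_i)$ are batch sizes, then $t_2\ge\min(t_1,t_3)$.

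A procedure is monotone if at each stage it almost surely chooses from such a family.

This is the notion of [6], written without cut points. For $B=\{1,2\}$ it says that the actions occur in the order $d_1,1,2,1,d_2$.

**Theorem 1:** Let $B$ be a nonempty set of positive integers.

(i) Suppose $B=\{a\}$, or $B=\{a,ka\}$ with an integer $k\ge2$. Let the prior, losses, costs and horizon be arbitrary as in Section 1. If the predictive kernels are $STP_3$, every Bayes procedure is monotone. If they are only $TP_3$, there is a monotone Bayes procedure.

(ii) For every other $B$ there is a problem with normal observations, a two-point prior and $N=\infty$ in which no Bayes procedure is monotone.

Three lemmas precede the proof. The first follows [1] and [11].

**Lemma 1:** For $0\le j\le N-m$, the function $K^jV_{m+j}-\rho_1^m$ is nonincreasing and $K^jV_{m+j}-\rho_2^m$ is nondecreasing. In the $STP_3$ case both are strictly monotone for $j\ge1$, the state space is unbounded in both directions, and $K^jV_{m+j}-V_m\to0$ as $s\to\infty$.

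**Proof:** Subtract $\rho_i^m$ from (1) and use backward induction. For $N=\infty$ pass to the limit. This gives the first assertion.

In the $STP_3$ case the density of $K$ is positive. The support of $X_1$ is therefore invariant under a nonzero translation, so it is unbounded in both directions. For $j\ge0$, the function $K^jV_{m+j}$ lies between $E[\min_iL(\theta,d_i)\mid S_m=s]$ and $\min_i\rho_i^m$. Thus
$$-E[\ell^-\mid S_m=s]\le K^jV_{m+j}(s)-\rho_2^m(s)\le\min\{0,\ E[\ell\mid S_m=s]\}.$$

The set $\{\ell<0\}$ lies to the left of $\{\ell>0\}$. By dominated convergence, $E[\ell^-\mid S_m=s]\to0$ as $s\to\infty$, which gives the asserted limit. Likewise $E[\ell^+\mid S_m=s]\to0$ as $s\to-\infty$, while $E[\ell^-\mid S_m=s]$ is positive and nonincreasing. Hence, for every $m$, $V_m-\rho_2^m$ is negative far to the left and tends to zero on the right. Proposition 1.1 gives strict monotonicity for $j\ge1$. The argument for $\rho_1^m$ is symmetric. □

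The next proof iterates the auxiliary problem of [6], in which one batch is offered at a special price.

**Lemma 2:** Let $B=\{a,ka\}$ and $m+ka\le N$. Then $Q_{ka}^m-Q_a^m$ is a valley in the $TP_3$ case, and a strict valley in the $STP_3$ case.

**Proof:** Products of $(S)TP_3$ kernels are $(S)TP_3$. So we may group the observations in blocks of $a$ and assume $a=1$. For $1\le j\le k$ and $m+j\le N$ put
$$R_j^m=c_k-(k-j)c_1+K^jV_{m+j}.$$
We show by induction on $j$, for all $m$ at once, that $R_j^m-Q_1^m$ and $R_j^m-V_m$ are valleys.

The function $R_1^m-Q_1^m$ is constant. For $j\ge2$,
$$R_j^m-Q_1^m=K(R_{j-1}^{m+1}-V_{m+1}), \tag{2}$$
which is a valley by the induction hypothesis. Next,
$$R_j^m-V_m=\max\{R_j^m-\rho_1^m,\ R_j^m-\rho_2^m,\ R_j^m-Q_1^m,\ R_j^m-Q_k^m\},$$
where the last term is omitted if $m+k>N$. The first two terms are monotone by Lemma 1, and the third is a valley. Buying $k-j$ single observations shows that
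$$V_{m+j}\le(k-j)c_1+K^{k-j}V_{m+k},$$
so the fourth term is nonpositive. This completes the induction, and $R_k^m=Q_k^m$.

In the $STP_3$ case, $R_{k-1}^{m+1}-V_{m+1}\to c_k-c_1>0$ as $s\to\infty$. Hence (2) with $j=k$ is a strict valley. □

All our counterexamples use $X_i\sim N(\theta,1)$ with $\theta=\pm\sqrt{2n}$ and $n$ large. Let $z$ be the posterior probability of $H_2$, and define the state $y$ by
$$\frac z{1-z}=e^{4ny}. \tag{3}$$
Each observation adds to $y$ a normal variable of variance $1/(2n)$, with mean $-1$ under $H_1$ and $+1$ under $H_2$. After the initial sample $y$ has an everywhere positive density. We take $N=\infty$, $\rho_1=A_1z$ and $\rho_2=A_2(1-z)$. Then $V$ and $Q_k$ depend on the state alone, and each $Q_k$ is continuous.

**Lemma 3:** Fix a finite $B$ and its costs. Let $C(r)$ be the least cost of a list of batches of total size at least $r$, with $C(r)=0$ for $r\le0$. Take $A_i=e^{4nh_i}$, where $h_1,h_2\in\{\frac12,\frac32,\ldots\}$. Then $V\le1+C(2h_1+2h_2)$ for all $n$. As $n\to\infty$:

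(i) at a fixed integer $y\in(-h_1,0)$, $Q_k\to c_k+C(y+h_1-k)$;

(ii) at a fixed $z\in(0,1)$, $Q_k\to c_k+(1-z)C(h_1-k)+zC(h_2-k)$.

In both cases $\min(\rho_1,\rho_2)\to\infty$.

**Proof:** We have $\min(\rho_1,\rho_2)\le e^{2n(h_1+h_2)}\sqrt{z(1-z)}$. Each observation multiplies the expectation of $\sqrt{z(1-z)}$ by the Hellinger affinity $e^{-n}$. Buying at least $2h_1+2h_2$ observations and stopping gives the bound on $V$.

We claim that $V(y_n)\to C(y+h_1)$ whenever $y_n$ tends to a negative integer $y$. If $y<-h_1$, this follows from $V\le\rho_1\to0$. If $-h_1<y<0$, both $\rho_i$ tend to infinity. Since $z\to0$, the state after a batch of size $k$ tends in probability to $y-k$. Induction on $y$ and the uniform bound on $V$ give $Q_k(y_n)\to c_k+C(y+h_1-k)$. Minimizing over $k$ proves the claim, and also (i).

Symmetrically, $V(y_n)\to C(h_2-y)$ when $y_n$ tends to a positive integer $y$. For fixed $z$ the present state tends to 0. The next state tends to $-k$ under $H_1$ and to $k$ under $H_2$. This gives (ii). □

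**Proof of Theorem 1:** (i) In the $STP_3$ case, the sets of optimal actions satisfy (a) by Lemma 1 and the strict increase of $\rho_1^m-\rho_2^m$. They satisfy (b) by Lemma 2.

In the $TP_3$ case, choose $d_1$ whenever it is optimal, and otherwise $d_2$ whenever it is optimal. By Lemma 1 the remaining states form an interval. If both sizes are available, choose $ka$ at those remaining states that lie in the convex hull of $\{Q_{ka}^m<Q_a^m\}$, and $a$ at the others. This rule is monotone, and it is optimal by Lemma 2.

(ii) The set $B$ contains one of two configurations. We first use only the sizes in the configuration.

*Case 1: $a<b$ and $a\nmid b$.* Let $\Lambda$ be their least common multiple and put $r^*=a\lceil b/a\rceil$. Then $b<r^*<2b\le\Lambda$. Take $c_a=a+p$ and $c_b=b+p$ with $0<p<1/\Lambda$.

For each $r\in\{b,r^*,\Lambda\}$, a cheapest list has total size exactly $r$, and has as few batches as possible subject to that. It therefore consists of one $b$, of $a$'s only, and of $b$'s only, respectively. Apply Lemma 3(i) with $h_1=\Lambda+\frac12$, $h_2=\frac12$ and $y=r-\Lambda-1$. At these three increasing states the unique minimizers of the limits are $b,a,b$.

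*Case 2: $a<b<e$, $a\mid b$ and $b\mid e$.* Take costs $1,\ 1.9,\ 2.5$, and put $h_1=a+\frac12$, $h_2=e-\frac12$. Here $C(e-a)=2.5$ and $1.9\le C(e-b)\le2.5$. The limits in Lemma 3(ii) for the sizes $a,b,e$ are
$$2+1.5z,\qquad 1.9+zC(e-b),\qquad 2.5 .$$
At $z=0.01,\ 0.3,\ 0.9$ the unique minimizers are $b,a,e$.

Now restore the other sizes. For $k$ at most the largest selected size, let $k^+$ be the least selected size with $k^+\ge k$, and put $c_k=c_{k^+}-\eta(k^+-k)$. At $\eta=0$ the function $C$ is unchanged, and the limit for $k$ is at least the limit for $k^+$. So for small $\eta>0$ the costs increase strictly, and at each of the three states every minimizer $k$ has $k^+$ equal to the former minimizer. Give all larger sizes increasing prices above the bound on $V$, so that they are never optimal.

For large $n$, every optimal size at the middle state is now smaller than every optimal size at the two outer states. By continuity this persists on neighborhoods of the three states, and these have positive probability. Thus (b) fails for every Bayes procedure. □

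## Section 3: Generalization

From now on every size up to $M\le\infty$ is available, and size $t$ costs $p+ct$ with $p,c>0$. We take $N=\infty$ and a two-point prior. Subtracting $\min_iL(\theta,d_i)$ from the losses, we may write $\rho_1=A_1z$ and $\rho_2=A_2(1-z)$, where $z$ is the posterior probability of $H_2$. The constants $A_1,A_2>0$ are arbitrary. We consider two models.

*Model W.* A Wiener process has one of two given drifts. A batch of size $t$ reveals its increment over the next $t$ units of time. Every real $t$ with $0<t\le M$ is allowed.

*Model P.* One observes $X_i=U_i-U_i'$, where $U_i,U_i'$ are independent Bernoulli variables. Their success probabilities are $(r',r)$ under $H_1$ and $(r,r')$ under $H_2$, with $0<r'<r<1$. Every integer $t$ with $1\le t\le M$ is allowed, where $M$ is an integer or infinite.

**Theorem 2:** In Models W and P, Bayes procedures exist and all of them are monotone. This remains true if the number of batches is bounded in advance; the rule may then depend on the number of batches left. In Model W the inequality in Definition 2.1(b) is strict for optimal sizes, unless $t_2=M$.

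In both models the posterior is a time-homogeneous Markov process. Write $K_t$ for its transition operators. The Bayes risks with $j$ batches left are
$$V^0=\min(\rho_1,\rho_2),\qquad V^{j+1}=\min\Big\{V^0,\ \inf_t\,(p+ct+K_tV^j)\Big\}.$$
They decrease to the unrestricted risk $V^\infty$, which solves the same equation. Each $V^j$ and each $K_tV^j$ is an infimum of affine functions of $z$, and so is concave in $z$.

Fix $j\le\infty$ and put
$$V=V^j,\qquad Q_t=p+ct+K_tV .$$
For $j\ge1$ also put $\tilde Q_t=p+ct+K_tV^{j-1}$, with $\infty-1=\infty$. Thus $V=\min(V^0,\inf_t\tilde Q_t)$. We use these formulas for all $t\ge0$, integer in Model P, although infima are only over available sizes. Note that $\tilde Q_0\ge p+V$.

Lemma 4 is the classical concavity argument; compare [8].

**Lemma 4:** There are $0<\alpha\le\beta<1$ such that $V=\rho_1$ on $(0,\alpha]$, $V=\rho_2$ on $[\beta,1)$, and $V<V^0$ on $(\alpha,\beta)$. The only optimal action is $d_1$ on $(0,\alpha)$ and $d_2$ on $(\beta,1)$. At each $z\in(\alpha,\beta)$ there is a smallest available $T$ with $V(z)=\tilde Q_T(z)$.

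**Proof:** The case $j=0$ is immediate. Otherwise $\min(\rho_2,\inf_t\tilde Q_t)-\rho_1$ is concave, with a positive limit at 0 and a negative limit at 1. It therefore has a single zero $\alpha$. Define $\beta$ symmetrically. Since $\rho_1=\rho_2$ at only one point, $\alpha\le\beta$.

Finally, $\tilde Q_t(z)$ is continuous in $t$, tends to infinity with $t$, and exceeds $V(z)$ at $t=0$. This gives the last assertion. □

Define the marginal risk of enlarging a batch by
$$w_u=\frac{\partial Q_u}{\partial u}\quad\text{in Model W},\qquad w_u=Q_{u+1}-Q_u\quad\text{in Model P}.$$
In Model P the posterior is a strictly increasing function $z_s$ of $s=S_m$ that does not depend on $m$. There we regard $w_u$ as a function of $s\in\mathbb Z$.

**Lemma 5:** For $u>0$, $w_u$ is a bounded strict valley, and $w_{u+v}=K_vw_u$ for $v\ge0$.

**Proof for Model P:** We have $w_u=K_uw_0$, where $w_0=c+K_1V-V$. So only the valley property needs proof.

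Let $z\in(\alpha,\beta)$ and take $T$ from Lemma 4. Since $\tilde Q_T=c+K_1\tilde Q_{T-1}$,
$$w_0(z)=K_1(V-\tilde Q_{T-1})(z)<0 .$$
Indeed, $V\le\tilde Q_{T-1}$ everywhere, the inequality is strict at $z$, and the state stays at $z$ with positive probability.

On $(0,\alpha]$, $w_0=c+K_1V-\rho_1$ is concave with limit $c$ at 0. So $w_0(z_1)\le0$ and $z_1<z_2\le\alpha$ imply $w_0(z_2)<0$. The mirror statement holds on $[\beta,1)$. Together these facts show that $w_0$ is a strict valley.

By Bayes' formula,
$$K_1f(s)=(1-z_s)\,E_{H_1}\!\left[\frac{f(s+U-U')}{1-z_{s+U-U'}}\right].$$
Hence $K_1$ is composed of multiplications by positive functions, a shift, and two maps of the form $g(s)=\lambda f(s)+(1-\lambda)f(s+1)$ with $0<\lambda<1$. It remains to check that such a map preserves strict valleys.

Suppose $s_1<s_2<s_3$ and $g(s_1),g(s_3)\le0$. The interval $\{f\le0\}$ contains a point at most $s_2$ and a point at least $s_2+1$. So $f(s_2)\le0$ and $f(s_2+1)\le0$. If both values were zero, $f$ would be positive at all other points, and then $g(s_1)>0$. Therefore $g(s_2)<0$.

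**Proof for Model W:** After centering and scaling, the drifts are $\pm1$ and the variance rate is 1. Put $x=\frac12\log\frac z{1-z}$, and let $\varphi_t$ be the $N(0,t)$ density. Then
$$K_tf(x)=\frac{e^{-t/2}\,\big(\varphi_t*(f\cosh)\big)(x)}{\cosh x}.$$
For bounded $f$ and $t>0$, $K_tf$ is smooth and $\partial_tK_tf=\mathcal GK_tf$, where
$$\mathcal Gf=\frac{(f\cosh)_{xx}-f\cosh}{2\cosh}=2z^2(1-z)^2f_{zz}.$$
The function $\psi=cx\tanh x$ satisfies $\mathcal G\psi=c$.

Let $z\in(\alpha,\beta)$ and take $T$ from Lemma 4. The smooth function $\tilde Q_T$ lies above $V$ and touches it at $z$. All positive sizes below $T$ are available, so
$$\mathcal G(\tilde Q_T+\psi)(z)=\partial_t\tilde Q_t(z)\big|_{t=T}\le0. \tag{4}$$
It follows that $V+\psi$ is concave in $z$ on $(\alpha,\beta)$. Otherwise, for some $\eta>0$ and some affine $l$, the function $V+\psi-\eta z^2-l$ would have a local minimum in $(\alpha,\beta)$. Replacing $V$ by the function $\tilde Q_T$ that touches it there preserves the local minimum, and this contradicts (4).

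Since $V$ is concave in $z$, the distribution $\mu=(c+\mathcal GV)\cosh x$ is a signed Radon measure on the $x$-line. Let $[\alpha',\beta']$ correspond to $[\alpha,\beta]$. We have just shown that $\mu\le0$ in the interior of this interval. Its atoms at the endpoints are nonpositive by the concavity of $V$. Outside the interval $V$ is affine in $z$, so there $\mu=c\cosh x\,dx$.

Differentiation commutes with convolution, and therefore
$$w_u=\frac{e^{-u/2}\,(\varphi_u*\mu)}{\cosh}.$$
This gives boundedness and $w_{u+v}=K_vw_u$.

Now fix $x_1<x_2<x_3$. The ratio $\varphi_u(y-x_i)/\varphi_u(y-x_2)$ is a decreasing exponential in $y$ for $i=1$, and an increasing one for $i=3$. So there are $\lambda_1,\lambda_3>0$ for which
$$\kappa(y)=\lambda_1\varphi_u(y-x_1)-\varphi_u(y-x_2)+\lambda_3\varphi_u(y-x_3)$$
vanishes at $\alpha'$ and $\beta'$, with a double zero if they coincide. The function $\kappa(y)/\varphi_u(y-x_2)$ is strictly convex. Hence $\kappa\le0$ on $[\alpha',\beta']$ and $\kappa>0$ outside. It follows that $\int\kappa\,d\mu>0$, that is,
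$$(\varphi_u*\mu)(x_2)<\lambda_1(\varphi_u*\mu)(x_1)+\lambda_3(\varphi_u*\mu)(x_3).$$
Thus $w_u$ is a strict valley. □

The next lemma is a probabilistic form of the parabolic maximum principle, with the batch size as the time variable. It supplies what pairwise comparisons lack: the same side works for all larger sizes.

**Lemma 6:** Let $u<M$ be an available size. Suppose that at some state $x_0$ we have $Q_t(x_0)\ge Q_u(x_0)$ for all available $t\ge u$. Then on at least one of the two sides $\{x<x_0\}$, $\{x>x_0\}$,
$$w_u(x)>0\quad\text{and}\quad Q_t(x)>Q_u(x)\ \text{ for all available }t>u .$$

**Proof:** The assumption gives $w_u(x_0)\ge0$. By Lemma 5, $w_u$ is positive throughout one side of $x_0$.

Start the state process $Y$ at a point $x$ on that side, and let $\tau>0$ be its hitting time of $x_0$. The process is continuous in Model W and has steps in $\{-1,0,1\}$ in Model P. So it remains on that side before time $\tau$. The strong Markov property and Lemma 5 give
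$$w_{u+v}(x)=E_x[w_u(Y_v);\ \tau>v]+E_x[w_{u+v-\tau}(x_0);\ \tau\le v].$$
Integrate over $0\le v<t-u$. In Model P use counting measure on the integers. The result is
$$Q_t(x)-Q_u(x)=E_x\int_{[0,\ \tau\wedge(t-u))}w_u(Y_v)\,dv+E_x\big[Q_{t-\tau}(x_0)-Q_u(x_0);\ \tau<t-u\big].$$
The first term is positive. In the second, $t-\tau$ is an available size between $u$ and $t$, so that term is nonnegative. □

**Proof of Theorem 2:** Suppose $j+1\le\infty$ batches are left, so that optimal sizes minimize $Q_t$. Property (a) is Lemma 4 applied to $V^{j+1}$.

Let $t_i$ be optimal at $x_i$, where $x_1<x_2<x_3$. If $t_2=M$, property (b) is trivial. Otherwise apply Lemma 6 with $x_0=x_2$ and $u=t_2$. For $i=1$ or $i=3$, every size above $t_2$ is strictly worse than $t_2$ at $x_i$. Hence $t_i\le t_2$, which is (b).

In Model W, the inequality $w_{t_2}(x_i)>0$ shows that a slightly smaller size beats $t_2$ at $x_i$. Hence $t_i<t_2$.

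The smallest optimal size is unimodal on the continuation interval, and is therefore measurable. It defines a Bayes procedure. □

**Proposition 3.1:** In Models W and P every admissible procedure is monotone.

**Proof:** A procedure with zero risk under $H_i$ accepts $H_i$ at once, almost surely under both hypotheses, and is monotone. Any other procedure with an infinite risk is dominated by an immediate randomized decision.

The finite risk pairs form a convex subset of the plane. By the supporting line theorem, an admissible pair is Bayes for some prior. If that prior is nondegenerate, Theorem 2 applies. If it is degenerate, one of the two risks is zero. □

A normal random walk can jump over $x_0$, so the proof of Lemma 6 does not apply to it. The conclusion can fail as well.

**Theorem 3:** Let $3\le M\le\infty$ and let $B$ consist of all positive integers up to $M$. There is a problem with normal observations, a two-point prior and cost $p+ct$ in which the unique optimal actions on three successive open intervals are the sizes $2,1,3$. In particular no Bayes procedure is monotone, and the monotone procedures are not an essentially complete class. Interchanging the hypotheses gives the order $3,1,2$.

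**Proof:** Use the model (3), with $n$ large and
$$c=1,\qquad p=e^{-n/4},\qquad A_1=e^{4nh},\qquad A_2=4,\qquad h=2.771 .$$
Take $x=y+h$ as the state, and let $Y_j$ be the state after $j$ more observations. Then
$$\frac z{1-z}=e^{4n(x-h)},\qquad \rho_1=(1-z)e^{4nx},\qquad \rho_2=4(1-z).$$
Under $H_1$, $Y_j\sim N(x-j,\ j/(2n))$. A one-sided deviation by $\delta>0$ from this mean has probability at most $e^{-n\delta^2/j}$. For fixed $\delta$ and $j$ that probability is $e^{-n\delta^2/j-o(n)}$.

Put $w=1+KV-V$ and $g=w+p=Q_1-V$. Then
$$Q_{j+1}-Q_j=K^jw .$$
We need four bounds.

- Concavity of $V$ in $z$ gives $KV\le V$. Together with $V\le Q_1$, this gives $-p\le w\le1$ and $0\le g\le2$.
- From $V\le Q_2$ we get $w\ge-Kg$.
- Where a size $T$ is optimal, $V=1+KQ_{T-1}\ge1+KV$, with $Q_0=p+V$. So $w\le0$ there.
- For $x\le-1/n$ and for $x\ge3$ we have $V\le\frac12$, so $w\ge\frac12$.

*Step 1: stopping is not optimal on $[1/n,\,2.75]$.* On this interval $z\to0$ uniformly, and $\min(\rho_1,\rho_2)=4(1-z)$. On the other hand,
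$$Q_3\le p+3+4P_x(Y_3>-\tfrac18)+e^{-n/2}=3+o(1)$$
uniformly.

*Step 2: $K^jw(x)>0$ in each of the cases*
$$j=1,\ x\le1.45;\qquad j=2,\ x\le2.707;\qquad j\ge3,\ x\le2.75 .$$
Indeed, $K^jw(x)\ge\frac12P_x(Y_j\le-1/n)-p$. In the first two cases this probability is exponentially larger than $p$, because $0.45^2<\frac14$ and $0.707^2/2<\frac14$. In the third case it is at least $\frac14$.

By Steps 1 and 2, size 1 is optimal on $I=[1/n,\,1.45]$. Thus $g=0$ on $I$.

*Step 3: only size 2 is optimal on $J=[1.6,\,1.9]$.* For $x\in J$ we have $z\le e^{-3n}$. The $H_1$-mean of $Y_1$ lies in $I$, at distance at least $0.55$ from its endpoints. Therefore
$$\sup_JKg\le2\sup_{x\in J}P_x(Y_1\notin I)=O(e^{-0.3n}). \tag{5}$$
So $Q_2-Q_1=Kg-p<0$ on $J$. Larger sizes are worse by Step 2.

*Step 4: only size 1 is optimal at $x=2.707$.* Here $z\sim e^{-0.256n}$. The contribution of $H_2$ gives $P_x(Y_1\ge3)\ge z/2$. Also
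$$P_x(Y_1\notin J)\le z+2e^{-0.107^2n}=O(e^{-0.01n}).$$
Use $w\ge\frac12$ on $[3,\infty)$, $w\ge-Kg$ on $J$, and $w\ge-p$ elsewhere. With (5),
$$Q_2-Q_1=Kw\ge\frac z4-O(e^{-0.3n})-O(e^{-0.26n})>0 .$$
Step 2 again handles the larger sizes.

*Step 5: only size 3 is optimal at $x=2.708$.* Here $z\le e^{-0.252n}=o(p)$. By Step 1 and the upper bounds on $w$,
$$Q_2-Q_1\le P_x(Y_1\notin[1/n,\,2.75])\le z+2e^{-n}=o(p).$$
The $H_1$-mean of $Y_2$ is $0.708$. Its distances from the endpoints of $I$ tend to $0.708$ and $0.742$. Since $0.708^2/2>\frac14$, we get $P_x(Y_2\notin I)=o(p)$. Hence
$$Q_3-Q_2=K^2g-p=-p+o(p).$$
Thus $Q_3<\min(Q_1,Q_2)$, and larger sizes are worse by Step 2.

Fix a sufficiently large $n$. By continuity of $Q_1,Q_2,Q_3$, and by Steps 1 and 2, the conclusions of Steps 4 and 5 hold on open intervals. The first decision falls in each of the three intervals with positive probability, so no Bayes procedure is monotone. A procedure that is at least as good as a Bayes procedure is itself Bayes, which gives the assertion about complete classes. □

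Theorem 2 nevertheless bounds what is lost by insisting on monotonicity with normal observations.

**Proposition 3.2:** Consider normal observations, a two-point prior, all integer sizes up to $M$, and cost $p+ct$. Let $R^*$ be the Bayes risk, and let $\nu$ be the expected number of batches bought by a Bayes procedure. There is a monotone procedure whose integrated risk is at most
$$R^*+c\nu\ \le\ \Big(1+\frac c{p+c}\Big)R^* .$$

**Proof:** Regard the observations as unit increments of a Wiener process. Let $V$ be the Bayes risk, and $T$ the smallest optimal size, in Model W with cost $(p+c)+ct$ and the same $M$. Use the stopping decisions of that problem, and otherwise buy a batch of size $\lceil T\rceil$. This procedure is monotone by Theorem 2.

Since $V$ is concave and the posterior is a martingale, $K_tV$ is nonincreasing in $t$. On the continuation interval, therefore,
$$p+c\lceil T\rceil+K_{\lceil T\rceil}V\le p+c+cT+K_TV=V .$$
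Iterating shows that the procedure stops almost surely and has conditional risk at most $V$.

A Bayes procedure for the integer problem can be used in Model W at an extra cost of $c$ per batch. So the expectation of $V$ at the initial state is at most $R^*+c\nu$. Finally, $(p+c)\nu\le R^*$. □

Theorem 2 relies on the time-homogeneity of the posterior. We do not settle the Wiener problem for general composite priors, or with a bound on the total observation time.
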